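# A safeguarded block-decomposition method with a dimension-free linear rate for sparse planted semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semidefinite programs (SDPs) of order $n$ with $\Theta(n^2)$ constraints, each of which may have only a few nonzero coefficients. In our model the constraint operator is arbitrary, except that a random signed permutation is applied to the matrix entries. An optimal solution is planted. Its eigenspaces are incoherent, and its ranks lie inside Pataki's range by an arbitrary fixed margin.

We add an eigenvalue safeguard, which uses a bound on the spectral norm of the solution, to the inexact block-decomposition method of Monteiro, Ortiz and Svaiter. With high probability, the resulting method reduces the distance to the solution by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations from every starting point. The constant depends on the margin and on an eigenvalue ratio of the solution, but not on $n$. If the constraints are sparse and well conditioned, the total cost is $O(n^3\log(1/\varepsilon))$ operations and $O(n^2)$ memory.

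The main ingredient is a sharp random matrix theorem. After a random signed permutation, any subspace satisfies the same asymptotic bounds on its angles with a fixed incoherent subspace as a Haar-distributed subspace does, provided that both dimensions and codimensions are proportional to the ambient one.

## 1 Introduction

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$ with the trace inner product, and put $N=n(n+1)/2$. Given a linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, $b\in\mathbb R^m$ and $c\in\mathcal S^n$, we consider the primal-dual pair

$$\min\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\succeq0\},\qquad \max\{\langle b,y\rangle:\ \mathcal A^*y+z=c,\ z\succeq0\}.\tag{1}$$

Our interest is in the case where $m$ is proportional to $N$ and $\mathcal A$ has $O(m)$ nonzeros. The input then has size $O(n^2)$, but a Cholesky factor of $\mathcal A\mathcal A^*$ can have $\Omega(n^4)$ entries. The interior-point bound of [13] for this range of $m$ is about $n^{2\omega}\log(1/\varepsilon)$, where $\omega\ge2$ is the matrix multiplication exponent.

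Monteiro, Ortiz and Svaiter [17] designed an inexact block-decomposition (BD) method for such problems. Each of its iterations uses one eigendecomposition and an inexact conjugate gradient (CG) solve. Their convergence bounds are sublinear, but their experiments show much faster behavior. On sparse random instances with $m$ between $2\cdot10^5$ and $2\cdot10^6$, an accuracy of about $10^{-6}$ takes between 271 and 480 iterations, with no growth in the problem size.

Existing theory does not account for this independence of size. Local linear convergence of splitting methods is known under calmness [12] and under strict complementarity [9, 14, 15], with constants and neighborhoods that depend on the instance. For planted random linear programs, Xiong [24] proves iteration bounds that are polynomial in the dimension. The rank and stability of solutions of random SDPs are studied in [2, 25].

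Sparsity creates two obstacles.

The first is that a linear rate rests on quantitative versions of the nondegeneracy conditions of [1]. These are lower bounds on the angles between a random subspace and a fixed one. For dense Gaussian $\mathcal A$ the random subspace is Haar distributed, and the angles are well understood [8, 23]. Much less is known for sparse $\mathcal A$.

- The sampling estimates used in matrix completion [6] lose a logarithm, which makes them void at rank $\Theta(n)$.
- Random paving estimates [22] avoid the logarithm for coordinate subspaces, but lose a constant factor.
- The sharp inequalities of [5] require small summands, whereas here the summands have norm of order one.
- The limiting *distribution* of the angles is known for several structured models [3, 16], including the random subsets of frames investigated in [10]. This does not exclude a single bad angle.

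The second obstacle is that the kernel of a sparse $\mathcal A$ can contain matrices of very low rank. Restricted isometry arguments therefore cannot turn local estimates into global ones.

We overcome both obstacles in the following model, a semidefinite analogue of Todd's planted model for linear programming [21]. Fix *any* surjective $\mathcal A_0:\mathcal S^n\to\mathbb R^m$, a vector $y^*$, and matrices $x^*,z^*\succeq0$ with $\langle x^*,z^*\rangle=0$. Draw a uniformly random signed permutation $G$ of the $N$ coordinates of $\mathcal S^n$, and set

$$\mathcal A=\mathcal A_0G^T,\qquad b=\mathcal Ax^*,\qquad c=\mathcal A^*y^*+z^*.\tag{2}$$

The randomization changes neither the number of nonzeros nor $\mathcal A\mathcal A^*$.

Our main result, Theorem 5.1, gives a global linear rate independent of $n$ for a safeguarded BD method on (2). It assumes that the solution has incoherent eigenspaces, that a bound on its spectral norm is available, and that its ranks satisfy Pataki's inequalities [1, 19] with a fixed margin. The rate depends on that margin and on an eigenvalue ratio. Outside Pataki's range the planted solution is not unique. To our knowledge, no dimension-free rate was previously known for sparse random constraints with solutions of rank $\Theta(n)$.

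The first obstacle is removed by Theorem 4.1, which shows that a random signed permutation produces no outlying angles. Its proof works with traces of powers of a product of centered projections. Kunisky [16] used such traces to give a sufficient condition for edge convergence in a special case, and verified that condition for unitarily invariant subspaces. We also use Chatterjee's moment method for exchangeable pairs [7]. The new step is an inequality that bounds a long trace by a small multiple of itself. The second obstacle is removed by the safeguard, which alters the cone projection only at large eigenvalues.

Section 2 presents the method, and Section 3 proves a deterministic global error bound. Section 4 proves the theorem on angles. Section 5 combines these results, and Section 6 discusses what remains open.

### 1.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the operator norm. The largest modulus of an entry of a matrix is $\|\cdot\|_{\max}$. Coordinates in $\mathcal S^n$ refer to the orthonormal basis formed by $e_ie_i^T$ and $(e_ie_j^T+e_je_i^T)/\sqrt2$ for $i<j$. A scalar function acts on a symmetric matrix through its eigenvalues. All projections are orthogonal.

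## 2 A safeguarded inexact BD method

Subsection 2.1 modifies the optimality conditions of (1) away from the solution. Subsection 2.2 applies the method of [17] to the modified conditions.

### 2.1 Safeguarded optimality conditions

Fix $B>0$. Sections 2 and 3 use the following assumptions.

**A.1)** $\mathcal A\mathcal A^*\succeq I$.

**A.2)** The triple $\zeta^*=(z^*,y^*,x^*)$ is feasible for (1), $\langle x^*,z^*\rangle=0$, and $w^*:=x^*-z^*$ satisfies $\|w^*\|_2\le B$.

For surjective $\mathcal A$, condition A.1 is obtained by multiplying $(\mathcal A,b)$ by a scalar.

Define $h(z)=\operatorname{tr}\varphi(z)$, where $\varphi$ is the convex function

$$\varphi(t)=\begin{cases}t^2/2-Bt,&t<0,\\0,&0\le t\le B,\\(t-B)^2/2,&t>B.\end{cases}$$

For $\lambda>0$, the proximal map of $\lambda\varphi$ is

$$\psi_\lambda(t)=\begin{cases}\max\{t,0\},&-\lambda B\le t\le B,\\(t+\lambda B)/(1+\lambda),&\text{otherwise}.\end{cases}\tag{3}$$

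The function $h$ is convex, and its proximal map acts on eigenvalues [4, Chapter 7]. Thus

$$z=\psi_\lambda(w)\iff (w-z)/\lambda\in\partial h(z).\tag{4}$$

Put $\psi=\psi_1$. This function is nondecreasing and satisfies $\psi(t)-\psi(-t)=t$. We replace the normal cone in the optimality conditions by $\partial h$, and define

$$T(z,y,x)=\big(x+\partial h(z)\big)\times\{\mathcal Ax-b\}\times\{c-\mathcal A^*y-z\}.$$

This operator is monotone, being the sum of a subdifferential and an affine map with skew-symmetric linear part.

**Proposition 2.1.** *Let $w=x-z$. Then $-x\in\partial h(z)$ if and only if $x=\psi(w)$ and $z=\psi(-w)$. In particular, $0\in T(\zeta^*)$ under A.2.*

*Proof.* By (4), the inclusion is equivalent to $z=\psi(-w)$, and then $x=w+\psi(-w)=\psi(w)$. Under A.2, the matrices $x^*$ and $z^*$ are the positive and negative parts of $w^*$. Since $\|w^*\|_2\le B$, they equal $\psi(w^*)$ and $\psi(-w^*)$. ∎

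### 2.2 The method

---

**Algorithm 1: Safeguarded inexact BD method for (1)**

**0)** Choose $\zeta^0=(z^0,y^0,x^0)$, $B>0$ and $0<\sigma_w<\sigma<1$. Put $\tilde\lambda=\sqrt{\sigma^2-\sigma_w^2}$ and $k=1$.

**1)** Write $\zeta^{k-1}=(z,y,x)$ and compute $\tilde z=\psi_{\tilde\lambda}(z-\tilde\lambda x)$.

**2)** Run CG from zero until it finds $\Delta$ with
$$\big\|(I+\tilde\lambda^2\mathcal A\mathcal A^*)\Delta-\tilde\lambda(b-\mathcal Ax)+\tilde\lambda^2\mathcal A(\mathcal A^*y+\tilde z-c)\big\|\le\sigma_w\|\Delta\|.$$
Put $\tilde y=y+\Delta$, $\ \tilde x=x+\tilde\lambda(\mathcal A^*\tilde y+\tilde z-c)$ and $\tilde\zeta=(\tilde z,\tilde y,\tilde x)$.

**3)** Form
$$v=\big(\tilde x-x+(z-\tilde z)/\tilde\lambda,\ \ \mathcal A\tilde x-b,\ \ c-\mathcal A^*\tilde y-\tilde z\big).$$
If $v=0$, stop. Otherwise let $\lambda_k$ be the largest $\lambda$ for which
$$\|\lambda v+\tilde\zeta-\zeta^{k-1}\|\le\sigma\|\tilde\zeta-\zeta^{k-1}\|.\tag{5}$$

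**4)** Put $\zeta^k=\zeta^{k-1}-\lambda_kv$, increase $k$ by one, and return to step 1.

---

Two comments are in order. First, $B=\infty$ gives Algorithm 1 of [17] with unit scaling factors, which belongs to the framework of [18]. The safeguard uses the same eigendecomposition as the cone projection. Second, by [17, Proposition A.1], the test in step 2 is met within
$$\Big\lceil\tfrac12\sqrt{K}\,\ln\!\big(2\sqrt K(1+K/\sigma_w)\big)\Big\rceil,\qquad K=1+\|\mathcal A\|_2^2,\tag{6}$$
CG iterations.

The next proposition is the usual passage from an error bound to a linear rate for hybrid proximal extragradient methods [20].

**Proposition 2.2.** *Assume A.2, and suppose that for some $\kappa\ge1$,*
$$\|\zeta-\zeta^*\|\le\kappa\|v\|\qquad\text{whenever } v\in T(\zeta).\tag{7}$$
*Then Algorithm 1 stops only if $\zeta^{k-1}=\zeta^*$, and each completed iteration satisfies*
$$\|\zeta^k-\zeta^*\|^2\le\Big(1-\frac{(1-\sigma^2)\tilde\lambda^2}{9\kappa^2}\Big)\|\zeta^{k-1}-\zeta^*\|^2.$$

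*Proof.* By (4), $v\in T(\tilde\zeta)$. The three blocks of $\tilde\lambda v+\tilde\zeta-\zeta^{k-1}$ are $\tilde\lambda(\tilde x-x)$, the CG residual, and zero. Hence $\lambda=\tilde\lambda$ satisfies (5). With $d=\|\tilde\zeta-\zeta^{k-1}\|$, this gives $\|v\|\le2d/\tilde\lambda$. It also shows that $v=0$ forces $d=0$. By (7),
$$\|\zeta^{k-1}-\zeta^*\|\le d+\kappa\|v\|\le3\kappa d/\tilde\lambda.$$
Monotonicity of $T$ and (5) yield
$$\|\zeta^k-\zeta^*\|^2-\|\zeta^{k-1}-\zeta^*\|^2=\|\zeta^k-\tilde\zeta\|^2-d^2-2\lambda_k\langle v,\tilde\zeta-\zeta^*\rangle\le-(1-\sigma^2)d^2.$$
The two inequalities prove the claim. ∎

## 3 A global error bound

Here we derive (7), on the whole space, from two angle conditions at the solution.

Fix $\tau\in(0,B]$. Let $U_+$ and $U_-$ be the spectral projections of $w^*$ for the intervals $(-\tau,\infty)$ and $(-\infty,\tau)$, respectively. Define projections on $\mathcal S^n$ by
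$$\mathcal P_\pm(x)=U_\pm xU_\pm,$$
and let $Q$ be the projection onto the range of $\mathcal A^*$. The angle conditions are as follows.

**A.3)** For some $\nu\in(0,1]$, we have $\|Qx\|\ge\nu\|x\|$ on the range of $\mathcal P_+$, and $\|(I-Q)z\|\ge\nu\|z\|$ on the range of $\mathcal P_-$.

The purpose of the safeguard is to make the following lemma hold with no restriction on $w$.

**Lemma 3.1.** *Assume A.2. For any $w\in\mathcal S^n$, let $\Delta x=\psi(w)-x^*$, $\Delta z=\psi(-w)-z^*$ and $\Gamma=-\langle\Delta x,\Delta z\rangle$. Then*
$$\|\Delta x-\mathcal P_+\Delta x\|^2\le\frac{2B}\tau\,\Gamma,\qquad\|\Delta z-\mathcal P_-\Delta z\|^2\le\frac{2B}\tau\,\Gamma.$$

*Proof.* Let $(\mu_i,f_i)$ and $(\mu_j^*,g_j)$ be orthonormal eigenpairs of $w$ and $w^*$. Put
$$o_{ij}=\langle f_i,g_j\rangle,\qquad a_{ij}=\psi(\mu_i)-\psi(\mu_j^*),\qquad b_{ij}=\psi(-\mu_j^*)-\psi(-\mu_i).$$
Then $f_i^T\Delta x\,g_j=a_{ij}o_{ij}$ and $f_i^T\Delta z\,g_j=-b_{ij}o_{ij}$. Hence $\Gamma=\sum a_{ij}b_{ij}o_{ij}^2$. Every term is nonnegative because $\psi$ is nondecreasing.

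Suppose that $\mu_j^*\le-\tau$. We claim that $|a_{ij}|\le(B/\tau)|b_{ij}|$. There are four cases.

- If $\mu_i<-B$, then $b_{ij}=a_{ij}-(B-|\mu_j^*|)\le a_{ij}<0$.
- If $-B\le\mu_i\le0$, then $a_{ij}=0$.
- If $0<\mu_i\le B$, then $0<a_{ij}\le B$ and $b_{ij}=|\mu_j^*|\ge\tau$.
- If $\mu_i>B$, then $a_{ij}=B+t$ and $b_{ij}\ge\tau+t$, where $t=(\mu_i-B)/2$.

The claim follows in each case. Consequently,
$$\|\Delta x-\mathcal P_+\Delta x\|^2\le2\|\Delta x(I-U_+)\|^2=2\sum_i\sum_{j:\,\mu_j^*\le-\tau}a_{ij}^2o_{ij}^2\le\frac{2B}\tau\,\Gamma.$$
Replacing $(w,w^*)$ by $(-w,-w^*)$ gives the second inequality. ∎

**Theorem 3.2.** *Under A.1–A.3, the error bound (7) holds with $\kappa=40B/(\tau\nu^2)$.*

*Proof.* Let $v=(v_z,v_y,v_x)\in T(z,y,x)$. Put $\Delta x=x-v_z-x^*$ and $\Delta z=z-z^*$. By Proposition 2.1, Lemma 3.1 applies to this pair. Set
$$D=\|(\Delta x,\Delta z)\|,\qquad R=\|(Q\Delta x,(I-Q)\Delta z)\|.$$
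Then
$$\Gamma=-\langle Q\Delta x,\Delta z\rangle-\langle\Delta x,(I-Q)\Delta z\rangle\le RD.$$
By A.3, $\nu\|\Delta x\|\le\|Q\Delta x\|+2\|\Delta x-\mathcal P_+\Delta x\|$, and the analogous inequality holds for $\Delta z$. Lemma 3.1 now gives
$$\nu D\le R+4\sqrt{BRD/\tau}\le R+\frac{\nu D}2+\frac{8BR}{\tau\nu}.$$
Thus $D\le18\kappa_0R$, where $\kappa_0=B/(\tau\nu^2)\ge1$.

We have $v_y=\mathcal A(x-x^*)$ and $v_x=-\mathcal A^*(y-y^*)-\Delta z$. Using A.1, we obtain
$$\|Q\Delta x\|\le\|v_y\|+\|v_z\|,\qquad\|(I-Q)\Delta z\|\le\|v_x\|,\qquad\|y-y^*\|\le\|v_x\|+D.$$
Hence $R\le\sqrt2\|v\|$ and $D\le26\kappa_0\|v\|$. Both $\|(z-z^*,x-x^*)\|$ and $\|y-y^*\|$ are at most $D+\|v\|\le27\kappa_0\|v\|$. Since $27\sqrt2<40$, the theorem follows. ∎

## 4 Angles after a random signed permutation

This section proves the random matrix theorem from which A.3 will follow. It does not depend on the previous sections.

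**Theorem 4.1.** *For every $\eta\in(0,1/2)$ and $\gamma,\epsilon>0$ there is $N_0$ with the following property. Let $N\ge N_0$ and $\alpha,\beta\in[\eta,1-\eta]$. Let $P$ be a projection on $\mathbb R^N$ with*
$$\|P-\beta I\|_{\max}\le N^{-\gamma}.$$
*Let $Q_0$ be any projection of rank $\alpha N$, and put $Q=GQ_0G^T$, where $G$ is a uniformly random signed permutation matrix. Then, with probability at least $1-N^{-10}$:*

*a) the spectral radius of $(Q-\alpha I)(P-\beta I)$ is at most $(1+\epsilon)\sqrt{\alpha(1-\alpha)\beta(1-\beta)}$;*

*b) if $\alpha\ge\beta+\eta$, then every $x$ in the range of $P$ satisfies*
$$\|Qx\|\ge\Big(\sqrt{\alpha(1-\beta)}-\sqrt{\beta(1-\alpha)}-\epsilon\Big)\|x\|.\tag{8}$$

The constant in (8) cannot be improved. Indeed, by conditioning, the theorem applies to a Haar-distributed $Q$. For $\epsilon=0$, the square of the constant is the lower edge of Wachter's limiting law for that case [8, 23].

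Subsection 4.1 sets up an exchangeable pair. Subsection 4.2 shows that short alternating products of the centered projections have small entries. Subsection 4.3 uses this to control long products.

### 4.1 An exchangeable pair

Throughout the section, $C\ge1$ denotes a constant that depends only on $\eta$ and may change from line to line. We take $N$ large in terms of $\eta,\gamma,\epsilon$, and set
$$r=\sqrt{1+\epsilon},\qquad k=2\lceil\log^2N\rceil,\qquad\ell=\lceil(\log N)^{1/3}\rceil.$$
Define
$$p=\frac{P-\beta I}{\sqrt{\beta(1-\beta)}},\qquad q=\frac{Q-\alpha I}{\sqrt{\alpha(1-\alpha)}},\qquad F=qp,\qquad X_j=p(qp)^{j-1}\quad(j\ge1).$$
Then $\|p\|_2,\|q\|_2\le C$, $\|p\|_{\max}\le CN^{-\gamma}$ and $\operatorname{tr}q=0$. Since $P$ and $Q$ are projections,
$$p^2=I+c_pp,\qquad q^2=I+c_qq\tag{9}$$
for scalars with $|c_p|,|c_q|\le C$.

Split $q=q_1+q_2$ into its diagonal and off-diagonal parts. Each is traceless and has the form $q_i=Gq_i^0G^T$, where $q_i^0$ is deterministic and $\|q_i^0\|_2\le C$.

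Independently of $G$, draw distinct indices $a,b$ and a sign uniformly, and put $u=(e_a\pm e_b)/\sqrt2$. We write $\mathbb E_u$ for expectation over $u$ alone. Note that $\mathbb E_uuu^T=I/N$.

The reflection $S=I-2uu^T$ is a signed permutation. Hence $(G,SG)$ is an exchangeable pair for each fixed $u$. A prime will mark a quantity computed with $SG$ in place of $G$. For $t\in\{q_1,q_2,q\}$,
$$t'-t=-2u(tu)^T-2(tu)u^T+4\langle u,tu\rangle uu^T.\tag{10}$$

**Lemma 4.2.** *Let $t\in\{q_1,q_2\}$ and $g=tu-\langle u,tu\rangle u$. There is a deterministic $\theta\in[0,1/2]$ such that*
$$N\,\mathbb E_u(t-t')=4(1-\theta)t.\tag{11}$$
*Moreover,*
$$|\mathbb E\operatorname{tr}(tX_k)|\le N\,\mathbb E\,|\langle g,(X_k'-X_k)u\rangle|.\tag{12}$$

*Proof.* We have $\langle u,tu\rangle=(t_{aa}+t_{bb})/2\pm t_{ab}$. Averaging over the sign and the indices, and using $\operatorname{tr}t=0$, gives
$$N\,\mathbb E_u[\langle u,tu\rangle uu^T]=\theta t,$$
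with $\theta=(N-2)/(2N-2)$ for $t=q_1$ and $\theta=1/(N-1)$ for $t=q_2$. Together with (10), this proves (11). It also gives
$$N\,\mathbb E_u\langle g,X_ku\rangle=(1-\theta)\operatorname{tr}(tX_k).$$
Since $Su=-u$, we have $g'=-g$. By exchangeability, $\mathbb E\langle g,X_ku\rangle=-\mathbb E\langle g,X_k'u\rangle$. Therefore
$$(1-\theta)\,\mathbb E\operatorname{tr}(tX_k)=\tfrac N2\,\mathbb E\langle g,(X_k-X_k')u\rangle,$$
and (12) follows. ∎

### 4.2 Short products

A *fixed end* is a coordinate vector. A *moving end* is a vector $Gf$, where $f$ is a column of $q_1^0$ or $q_2^0$. A *form* is a random variable
$$W=\langle x,\ p\,t_1\,p\,t_2\cdots t_j\,p\ y\rangle,\qquad j\ge0,\quad t_i\in\{q_1,q_2\},$$
where $x$ and $y$ are ends. Its *random factors* are $t_1,\dots,t_j$ and its moving ends. Its *length* is the number of copies of $p$ plus the number of random factors.

There are at most $9N^22^L$ forms of length at most $L$. Let $\Lambda_L$ be the largest of their moduli. It depends on $G$ only.

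Every $q_ie_a$ is a moving end up to sign. Hence $q_iu$ is a combination of two moving ends with coefficients $\pm1/\sqrt2$, and $u$ is such a combination of two fixed ends.

**Lemma 4.3.** *The event $\mathcal E=\{\Lambda_{4\ell+1}\le N^{-\gamma/2}\}$ has probability at least $1-N^{-\gamma k/4}$.*

*Proof.* Fix a form $W$ of length $L\ge2$, and put $\Lambda=\Lambda_{L-1}$. By multilinearity,
$$W'-W=\sum_{J\ne\emptyset}W_J,$$
where $J$ runs over sets of random factors, and $W_J$ is obtained by replacing the factors in $J$ by their increments. The increment of a matrix factor is (10). That of a moving end $x$ is $-2\langle x,u\rangle u$.

After substituting these expressions, $W_J$ becomes a sum of at most $3^{|J|}$ terms. Each term is a scalar of modulus at most $C^{|J|}$ times a product of $|J|+1$ inner products. The first and last inner products can be written as $\langle\hat x,u\rangle$ and $\langle u,\hat y\rangle$, where $\hat x,\hat y$ do not depend on $u$ and have norm at most $C^L$.

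Each of these inner products that contains a copy of $p$ has modulus at most $2\Lambda$. To see this, view $W$ as a string of $L$ symbols. The inner product corresponds to a substring, in which a replaced matrix $t$ may survive as an end $tu$. The substring is proper, because a replaced moving end disappears from it, and a replaced matrix has a copy of $p$ on each side. Expanding $u$ and $tu$ into ends proves the bound.

If $|J|=1$, at least one of the two inner products contains $p$. If $|J|\ge2$, there is a middle inner product, and it contains $p$. So the terms are bounded by
$$C^L\Lambda\big(|\langle\hat x,u\rangle|+|\langle u,\hat y\rangle|\big)\quad\text{if }|J|=1,\qquad C^L\Lambda\,|\langle\hat x,u\rangle|\,|\langle u,\hat y\rangle|\quad\text{if }|J|\ge2.$$
There are at most $4^L$ terms in all, and $\mathbb E_uuu^T=I/N$. It follows that
$$N\,\mathbb E_u(W-W')^2\le C^L\Lambda^2,\qquad N\sum_{|J|\ge2}\mathbb E_u|W_J|\le C^L\Lambda.\tag{13}$$

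For $|J|=1$, the quantity $-N\mathbb E_uW_J$ equals $2W$ for a moving end. By (11), it equals $4(1-\theta)W$ for a matrix factor. As $W$ has at least one random factor, there is a deterministic $c_W\ge2$ with
$$|N\,\mathbb E_u(W-W')-c_WW|\le C^L\Lambda.\tag{14}$$

We now argue as in [7]. Since $k$ is even, exchangeability and convexity of $s\mapsto s^{k-2}$ give
$$\mathbb E\big[(W-W')W^{k-1}\big]=\tfrac12\mathbb E\big[(W-W')(W^{k-1}-W'^{\,k-1})\big]\le\tfrac k2\,\mathbb E\big[(W-W')^2W^{k-2}\big].$$
Combining this with (13), (14) and Hölder's inequality yields
$$2\|W\|_{L^k}^2\le C^L\|\Lambda\|_{L^k}\|W\|_{L^k}+kC^L\|\Lambda\|_{L^k}^2.$$
Hence $\|W\|_{L^k}\le C^L\sqrt k\,\|\Lambda\|_{L^k}$. Taking the maximum over all forms costs a factor $(9N^22^L)^{1/k}\le C^L$, so
$$\|\Lambda_L\|_{L^k}\le C^L\sqrt k\,\|\Lambda_{L-1}\|_{L^k}.$$
Starting from $\Lambda_1\le CN^{-\gamma}$, we obtain $\|\Lambda_L\|_{L^k}\le C^{L^2}k^{L/2}N^{-\gamma}$. For $L=4\ell+1$ and large $N$, this is at most $N^{-3\gamma/4}$. Markov's inequality completes the proof. ∎

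Let $V_u$ be the list $(u,q_1u,q_2u)$. On $\mathcal E$, expanding $q=q_1+q_2$ gives, for every value of $u$,
$$|\langle x,X_jy\rangle|\le4^\ell\Lambda_{4\ell+1}\le N^{-\gamma/4}\qquad(x,y\in V_u,\ 1\le j\le2\ell).\tag{15}$$
By (9),
$$\|F^{i+1}x\|^2=\|F^ix\|^2+c_p\langle x,X_{2i+1}x\rangle+c_q\langle x,X_{2i+2}x\rangle.$$
Summing over $0\le i<\ell$ shows that, on $\mathcal E$,
$$\|F^\ell x\|^2\le C\qquad(x\in V_u).\tag{16}$$

### 4.3 Long products and the proof of Theorem 4.1

By the two-subspace theorem [11], $\mathbb R^N$ is an orthogonal sum of blocks $H$ of dimension one or two that are invariant under $P$ and $Q$. On each two-dimensional block, both projections have rank one.

On a two-dimensional block, $\det p=\det q=-1$, so $\det F=1$. Consequently, every eigenvalue of $F$ of modulus greater than one is real.

Let $M_H$ be the larger of $r$ and the spectral radius of $F|_H$. Let $M$ be the operator that acts as the scalar $M_H$ on each block $H$. Triangularizing $F|_H$ by a unitary matrix gives
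$$\|F^j|_H\|_2\le CjM_H^j,\qquad\|X_j|_H\|_2\le CjM_H^j\qquad(j\ge1).\tag{17}$$

If $M_H>r$, then $\operatorname{tr}(F^k|_H)\ge M_H^k$, because $k$ is even. On the other blocks, $\operatorname{tr}(F^k|_H)\ge-r^k\dim H$. Therefore
$$\operatorname{tr}M^k\le2\operatorname{tr}F^k+3Nr^k.\tag{18}$$

Finally, define $Y_u=\sum_{x\in V_u}\langle x,M^kx\rangle$. Then
$$Y_u\ge1,\qquad N\,\mathbb E_uY_u\le C\operatorname{tr}M^k.\tag{19}$$

**Lemma 4.4.** *On $\mathcal E$, for every $u$ and all $x,y\in V_u$,*
$$|\langle x,X_jy\rangle|\le\begin{cases}Ck^2r^{-\ell}\,Y_u^{j/k},&1\le j\le k/2,\\Ck^2\,Y_u^{j/k},&k/2<j\le k.\end{cases}$$

*Proof.* For $j\le2\ell$, this follows from (15), since $N^{-\gamma/4}\le r^{-\ell}$ and $Y_u\ge1$.

Let $j>2\ell$. Write $x_H$ for the component of $x$ in $H$, and set
$$\omega_H=M_H^{-2\ell}\sum_{x\in V_u}\|F^\ell x_H\|^2.$$
By (16) and (17), respectively,
$$\sum_H\omega_H\le Cr^{-2\ell},\qquad\sum_HM_H^k\omega_H\le C\ell^2Y_u.$$
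Since $X_j=(F^\ell)^TX_{j-2\ell}F^\ell$, the bound (17) and Hölder's inequality give
$$|\langle x,X_jy\rangle|\le Ck\sum_HM_H^j\omega_H\le Ck\,\ell^2\,r^{-2\ell(1-j/k)}\,Y_u^{j/k}.$$
As $\ell^2\le k$, the lemma follows. ∎

*Proof of Theorem 4.1.* a) Expand
$$X_k'-X_k=\sum_{s\ge2}\ \sum_{\substack{j_1+\dots+j_s=k\\ j_i\ge1}}X_{j_1}(q'-q)X_{j_2}\cdots(q'-q)X_{j_s}.$$
By (10), $q'-q$ is a combination of five matrices $xy^T$ with $x,y\in V_u$ and coefficients bounded by $C$. The vector $g$ of Lemma 4.2 is a bounded combination of two members of $V_u$.

For each $s$ there are at most $k^{s-1}$ compositions of $k$, and in each of them at most one part exceeds $k/2$. Lemma 4.4 therefore shows that, on $\mathcal E$,
$$|\langle g,(X_k'-X_k)u\rangle|\le\sum_{s\ge2}k^{s-1}(Ck^2)^sr^{-\ell(s-1)}\,Y_u\le Ck^5r^{-\ell}\,Y_u.$$
Here we used that $r^{-\ell}$ tends to zero faster than every power of $1/k$.

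Outside $\mathcal E$, the left side is at most $C^k$. By Lemma 4.3, that event contributes at most $NC^kN^{-\gamma k/4}\le1$ to the right side of (12).

Since $\operatorname{tr}F^k=\operatorname{tr}(q_1X_k)+\operatorname{tr}(q_2X_k)$, relations (12) and (19) now give
$$|\mathbb E\operatorname{tr}F^k|\le Ck^5r^{-\ell}\,\mathbb E\operatorname{tr}M^k+2\le\tfrac14\,\mathbb E\operatorname{tr}M^k+2.$$
Substituting into (18) yields $\mathbb E\operatorname{tr}M^k\le8Nr^k$. By Markov's inequality, the spectral radius of $F$ exceeds $r^2=1+\epsilon$ with probability at most $8Nr^{-k}\le N^{-10}$.

b) Apply a) with $\epsilon'=\min\{\epsilon,\epsilon^2,\eta/3\}$, and put $s_0=\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\le1/4$.

On a one-dimensional block with $P=1$ and $Q=0$, the eigenvalue of $F$ would have modulus
$$\sqrt{\frac{\alpha(1-\beta)}{\beta(1-\alpha)}}\ge\sqrt{1+\eta}>1+\epsilon'.$$
So no such block exists.

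On a two-dimensional block, let $x$ be a unit vector in the range of $P$. The trace of $(Q-\alpha I)(P-\beta I)$ on that block is $\|Qx\|^2-\alpha-\beta+2\alpha\beta$. By a), it is at least $-2(1+\epsilon')s_0$. Hence
$$\|Qx\|^2\ge\Big(\sqrt{\alpha(1-\beta)}-\sqrt{\beta(1-\alpha)}\Big)^2-\epsilon^2.$$
Thus (8) holds on every block. The blocks are orthogonal and invariant, so it holds on the whole range of $P$. ∎

## 5 Iteration-complexity for planted SDPs

We now return to the model (2), with $\mathcal A_0$ scaled so that $\mathcal A_0\mathcal A_0^*\succeq I$. Fix $\tau>0$, define $U_\pm$ from $w^*=x^*-z^*$ as in Section 3, and put $\rho_\pm=\operatorname{rank}(U_\pm)/n$. For given $\gamma>0$ and $\delta\in(0,1/2)$, we assume the following.

**B.1)** (Incoherence) $\|U_\pm-\rho_\pm I\|_{\max}\le n^{-\gamma}$.

**B.2)** (Pataki's range with a margin) $\ \rho_+^2+\delta\le m/N\le1-\rho_-^2-\delta$.

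Constants hidden in $O(\cdot)$ may depend on $\sigma$ and $\sigma_w$.

**Theorem 5.1.** *Assume B.1 and B.2, and let $n\ge n_0(\gamma,\delta)$. With probability at least $1-n^{-10}$, the instance (2) has the following property. For every $B\ge\|w^*\|_2$ and every starting point, Algorithm 1 can stop only at $\zeta^*$, and each completed iteration satisfies*
$$\|\zeta^k-\zeta^*\|^2\le\Big(1-c_0\frac{\delta^4\tau^2}{B^2}\Big)\|\zeta^{k-1}-\zeta^*\|^2,\qquad c_0=\frac{(1-\sigma^2)\tilde\lambda^2}{480^2}.\tag{20}$$
*In particular, for $\varepsilon\in(0,1/2)$, it reaches $\|\zeta^k-\zeta^*\|\le\varepsilon\|\zeta^0-\zeta^*\|$ within*
$$O\big(\delta^{-4}(B/\tau)^2\log(1/\varepsilon)\big)$$
*iterations. Each iteration uses one eigendecomposition and $O(\chi\log(2\chi))$ evaluations of $\mathcal A$ and $\mathcal A^*$, where $\chi=\|\mathcal A_0\|_2$.*

*Proof.* We verify A.3. Write $U_\pm=\rho_\pm I+Z_\pm$. For basis matrices $E,E'$ of $\mathcal S^n$,
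$$\langle E',\mathcal P_\pm E\rangle-\rho_\pm^2\langle E',E\rangle=\langle E',Z_\pm EU_\pm\rangle+\rho_\pm\langle E',EZ_\pm\rangle.$$
The moduli of the entries of a basis matrix sum to at most $\sqrt2$. By B.1, for large $n$,
$$\|\mathcal P_\pm-\rho_\pm^2I\|_{\max}\le4n^{-\gamma}\le N^{-\gamma/3}.$$

We have $\rho_++\rho_-\ge1$, and B.2 gives $\rho_\pm^2\le1-\delta$. Hence $\rho_\pm\ge\delta/2$. Also $Q=GQ_0G^T$, where $Q_0$ projects onto the range of $\mathcal A_0^*$. So Theorem 4.1 b), with $\eta=\delta^2/4$, exponent $\gamma/3$ and $\epsilon=\delta/2$, applies to both pairs $(\mathcal P_+,Q)$ and $(\mathcal P_-,I-Q)$.

In both cases $\alpha-\beta\ge\delta$, and
$$\sqrt{\alpha(1-\beta)}-\sqrt{\beta(1-\alpha)}=\frac{\alpha-\beta}{\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}}\ge\delta.$$
Thus A.3 holds with $\nu=\delta/2$, with probability at least $1-2N^{-10}\ge1-n^{-10}$. This event involves neither $B$ nor the starting point.

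Since $\rho_+<1$, we have $\tau\le\|w^*\|_2\le B$. Theorem 3.2 gives (7) with $\kappa=160B/(\tau\delta^2)$, and Proposition 2.2 gives (20). The cost of an iteration follows from (6). ∎

Four comments clarify the scope of the theorem.

First, the number of outer iterations does not depend on $\mathcal A_0$. Its conditioning affects only the inner CG solves.

Second, by conditioning, the theorem covers every random $\mathcal A$, independent of $(x^*,z^*)$, whose law is invariant under signed permutations of the coordinates. One example is uniform sampling of entries. Another has independent rows, each with $d$ uniformly placed nonzeros drawn independently from a symmetric law. One first scales $\mathcal A$ to satisfy A.1. If $\mathcal A$ is not surjective, one replaces $\mathbb R^m$ by its range and $m$ by its rank.

Third, B.1 holds with high probability, with $\gamma=1/4$, when $w^*$ has any fixed spectrum and a Haar-distributed eigenbasis. Indeed, each entry of $U_\pm$ is then a 2-Lipschitz function on $SO(n)$ whose mean is the corresponding entry of $\rho_\pm I$. By concentration on $SO(n)$, it deviates by more than $n^{-1/4}$ with probability at most $2e^{-\Omega(\sqrt n)}$.

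Fourth, B.2 is sharp up to the margin. If $w^*$ has no eigenvalue in $(-\tau,\tau)$, then $\rho_+n=\operatorname{rank}x^*$ and $\rho_-n=\operatorname{rank}z^*$. If moreover $m/N<\rho_+^2$, the range of $\mathcal P_+$ has dimension greater than $m$. It then meets $\ker\mathcal A$ nontrivially, so $x^*$ is not the only primal solution. Likewise, $z^*$ is not unique if $m/N>1-\rho_-^2$. The theorem itself needs neither a spectral gap nor strict complementarity, since eigenvalues in $(-\tau,\tau)$ are counted in both $\rho_+$ and $\rho_-$.

**Corollary 5.2.** *In Theorem 5.1, suppose that $\delta^{-1}$, $B/\tau$ and $\|\mathcal A_0\|_2$ are bounded by constants, and that $\mathcal A_0$ has $O(n^2)$ nonzeros. Count an eigendecomposition as $O(n^3)$ operations. Then, on the event of that theorem, Algorithm 1 reaches relative distance $\varepsilon$ in $O(n^3\log(1/\varepsilon))$ operations and $O(n^2)$ memory.*

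*Proof.* There are $O(\log(1/\varepsilon))$ iterations. Each performs one eigendecomposition and $O(1)$ sparse products of cost $O(n^2)$. ∎

For example, take $\mathcal A_0=[\,I\ \ D\,]$, where $D$ has entries in $[-1,1]$ and at most $d$ nonzeros in each row and column. Then $I\preceq\mathcal A_0\mathcal A_0^*\preceq(1+d^2)I$. If the graph of $DD^T$ is an expander, its treewidth is $\Omega(m)$, so the symbolic Cholesky factor of $\mathcal A\mathcal A^*$ has $\Omega(n^4)$ entries under every ordering. For fixed $\varepsilon$ and large $n$, solving the SDP is then cheaper than writing down that factor.

The analysis also gives a bound for the original method of [17].

**Corollary 5.3.** *Let $B_*=\|w^*\|_2$ and $d_0=\|\zeta^0-\zeta^*\|$. On the event of Theorem 5.1, Algorithm 1 with $B=\infty$ reaches relative distance $\varepsilon\in(0,1/2)$ within*
$$O\Big(\frac{d_0^2+B_*^2\log(1/\varepsilon)}{\delta^4\tau^2}\Big)$$
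*iterations.*

*Proof.* Let $d=\|\zeta^{k-1}-\zeta^*\|$ and $B'=B_*+2d/\tilde\lambda$. The eigenvalues of $z^*-\tilde\lambda x^*$ lie in $[-\tilde\lambda B_*,B_*]$. Hence those of the matrix $z-\tilde\lambda x$ in step 1 lie in $[-\tilde\lambda B',B']$. By (3), the iteration coincides with a safeguarded iteration at level $B'$. Thus (20) holds for it with $B'$ in place of $B$.

Now $B'\le3\max\{B_*,d\}/\tilde\lambda$. While $d\ge B_*$, each iteration lowers $d^2$ by at least $c_0\tilde\lambda^2\delta^4\tau^2/9$. Afterwards, each iteration multiplies $d^2$ by at most $1-c_0\tilde\lambda^2\delta^4\tau^2/(9B_*^2)$. ∎

For $\zeta^0=0$ and $y^*=0$ we have $d_0^2\le nB_*^2$. With $\delta$ and $B_*/\tau$ fixed, the bound is then $O(n+\log(1/\varepsilon))$.

## 6 Concluding remarks

The only randomness needed for a dimension-free rate is a signed permutation of the matrix entries. The result is therefore compatible with any sparsity pattern of $\mathcal A\mathcal A^*$, including those that motivated [17]. Three questions remain.

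First, our solution is planted independently of the signed permutation. We make no claim about the particular generator used in the experiments of [17], or about models that prescribe only strictly feasible points. In such models $U_\pm$ depends on $G$, and Theorem 4.1 does not apply directly.

Second, the global dimension-free rate is proved for the safeguarded method. For the original method, Corollary 5.3 allows an initial phase of order $n$. We do not know whether such a phase occurs when the method starts at zero.

Third, we have kept the scaling factors fixed. Our analysis does not cover the dynamic scaling rule of [17].
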